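\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathcal{E}}
\newcommand{\PC}{\mathcal{PC}}
\DeclareMathOperator{\cir}{circ}
\begin{document}

\title{Six segments suffice to join two efficient vectors for a reciprocal matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The efficient vectors for a reciprocal matrix form a connected set, but a
geometric mean of two of them may be inefficient. We ask how many stages are
needed to pass from one efficient vector to another by averaging, without ever
losing efficiency. We show that 1) six stages suffice, whatever the size and
the entries of the matrix, and that 2) two do not always suffice. We also 3)
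find all matrices for which one stage suffices, that is, whose efficient set
is closed under geometric mean. They are the simple perturbed consistent
matrices and, up to monomial similarity, two families of circulants, of orders
$4$ and $5$. The same list answers the open question of when the efficient set
is convex.
\end{abstract}

\section{Introduction}

In the Analytic Hierarchy Process \cite{Saaty}, ratio comparisons among $n$
alternatives are recorded in a \emph{reciprocal matrix}, a positive $n$-by-$n$
matrix $A=[a_{ij}]$ with $a_{ji}=1/a_{ij}$. Let $\PC_n$ be the set of these
matrices. If $a_{ij}=w_i/w_j$ for some positive vector $w$, then $A$ is
\emph{consistent} and $w$ gives the weights of the alternatives. Otherwise the
ratios can only approximate $A$. A positive vector $w$ is \emph{efficient} for
$A$ if its multiples are the only positive vectors $v$ with
\[
|a_{ij}-v_i/v_j|\leq|a_{ij}-w_i/w_j|\quad\text{for all }i,j.
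\]
The set of efficient vectors is denoted by $\E(A)$.

Furtado and Johnson \cite{FJ} proved that the entry-wise geometric mean of any
set of columns of $A$ is efficient, and later allowed arbitrary weights
\cite{FJweighted}. They also found two efficient vectors whose geometric mean
is inefficient \cite{FJ}. So, a gradual revision from one efficient vector to
another may have to change direction on the way. How often? To be precise, the
\emph{geometric segment} from $v$ to $w$ consists of the vectors with entries
$v_i^{1-\theta}w_i^{\theta}$, $0\leq\theta\leq1$. We ask how many geometric
segments (or line segments), each contained in $\E(A)$, are needed to join two
efficient vectors.

It is known that $\E(A)$ is connected \cite{BCC}, in fact piecewise linearly
connected \cite{FJcomplete}. It is a union of at most $(n-1)!/2$ sets that are
convex and closed under weighted geometric means \cite{FJcycle} (see \cite{SB}
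for $n=4$). We know of no study of the number of segments, and these
descriptions suggest that it grows with $n$. Our main result is that six
segments always suffice.

The case of a single segment has received attention. Let $Z_n(c)$ have $c$ in
position $1,n$, have $1/c$ in position $n,1$, and have $1$ elsewhere. A matrix
monomially similar to some $Z_n(c)$, $c>0$, is a \emph{simple perturbed
consistent matrix}. (A monomial similarity combines a permutation similarity
and a positive diagonal similarity.) This class includes the consistent
matrices and all of $\PC_3$, and its efficient sets are convex \cite{CFF}. A
further sufficient condition, and a $4$-by-$4$ circulant that satisfies it,
appear in \cite[Corollaries 9 and 11, Example 12]{FJcycle}. The determination
of all $A$ with $\E(A)$ convex is noted as open in \cite{FJsingular}. We
settle it here.

Section \ref{s2} recalls the facts that we need, and Section \ref{s3} develops
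some ways to move inside $\E(A)$. In Section \ref{s4} we prove the bound of six
(Theorem \ref{main}) and show that four segments lead from any efficient vector
to a column of $A$. In Section \ref{s5} we determine when one segment suffices
(Theorem \ref{convex}). Section \ref{s6} shows by example that three may be
needed, for each $n\geq6$. We conclude in Section \ref{s7}.

\section{Technical Background}\label{s2}

Matrices of order at most $2$ are consistent and have, projectively, one
efficient vector. So, we assume throughout that $A\in\PC_n$ with $n\geq3$.

\begin{lemma}\label{sim}\textrm{\cite{CFF,FJ}}
If $S$ is the product of a permutation matrix and a positive diagonal matrix,
then $\E(SAS^{-1})=S\E(A)$.
\end{lemma}

For a positive vector $w$, the digraph $G(A,w)$ has vertices $1,\ldots,n$ and
an edge $i\to j$, $i\neq j$, whenever $w_i\geq a_{ij}w_j$.

\begin{theorem}\label{graph}\textrm{\cite{BCC}, \cite[Theorem 1]{FJcycle}}
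The following are equivalent: $w\in\E(A)$; $G(A,w)$ is strongly connected;
$G(A,w)$ has a Hamiltonian cycle.
\end{theorem}

\begin{theorem}\label{known}\textrm{\cite{FJ}, \cite[Theorem 8]{FJcycle}}
The set $\E(A)$ is closed in the set of positive vectors. If $A$ is
inconsistent, the product of its entries along some Hamiltonian cycle is less
than $1$.
\end{theorem}

It is convenient to take logarithms. Let $B=[b_{ij}]$, with
$b_{ij}=\log a_{ij}=-b_{ji}$. For $x\in\mathbb{R}^n$ and $w_i=e^{x_i}$, we write
$G(x)$ for $G(A,w)$ and call $x$ efficient if $w$ is. Thus,
\[
i\to j\text{ is an edge of }G(x)\iff x_i-x_j\geq b_{ij}.
\]
The pair $\{i,j\}$ is \emph{exact} for $x$ if $x_i-x_j=b_{ij}$, in which case
$G(x)$ has both $i\to j$ and $j\to i$. For each tree on $1,\ldots,n$ there is a
vector, unique up to an additive constant, for which all edges of the tree are
exact. It is efficient by Theorem \ref{graph}.

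Paths have no repeated vertices. The \emph{length} of a directed path or cycle
is the sum of the $b_{ij}$ over its edges $i\to j$. A diagonal similarity of $A$
replaces $b_{ij}$ by $b_{ij}-\delta_i+\delta_j$, for some
$\delta\in\mathbb{R}^n$.

\section{Additional facts on pairs of efficient vectors}\label{s3}

For $x,z\in\mathbb{R}^n$, let $G(x,z)$ be the digraph formed by the
\emph{common} edges of $G(x)$ and $G(z)$. Two vertices are \emph{linked} if they
lie in the same strong component of $G(x,z)$. If $G(x,z)$ is strongly
connected, we write $x\sim z$ and call $x$ and $z$, as well as the
corresponding positive vectors, \emph{compatible}. The following observation is
made for arithmetic means in \cite[Lemmas 3 and 4]{FJcycle}.

\begin{lemma}\label{means}
Let $M$ be a positive function of two positive variables that is nondecreasing
in each and homogeneous of degree $1$. If the positive vectors $v$ and $w$ are
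compatible, then the vector with entries $M(v_i,w_i)$ is efficient. In
particular, the geometric segment and the line segment from $v$ to $w$ lie in
$\E(A)$.
\end{lemma}

\begin{proof}
For a common edge $i\to j$ we have
$M(v_i,w_i)\geq M(a_{ij}v_j,a_{ij}w_j)=a_{ij}M(v_j,w_j)$. Now apply Theorem
\ref{graph}.
\end{proof}

When we pass from $x$ to $z$, we write $d=z-x$ for the displacement. Two rules
follow at once from the definition of the edges.
\begin{itemize}
\item[(R1)] An edge $i\to j$ of $G(x)$ with $d_i\geq d_j$ is common.
\item[(R2)] An edge $i\to j$ of $G(z)$ with $d_i\leq d_j$ is common.
\end{itemize}

\begin{lemma}\label{blocks}
Let $S$ and $T$ be disjoint sets of vertices. Suppose that, within each, $d$ is
constant and all vertices are linked. If some pair joining $S$ and $T$ is exact
for $x$, and some such pair is exact for $z$, then all vertices of $S\cup T$
are linked.
\end{lemma}

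\begin{proof}
Say that $d$ is at least as large on $S$ as on $T$. By (R1), the first pair
gives a common edge from $S$ to $T$. By (R2), the second gives one from $T$ to
$S$.
\end{proof}

We next describe two simple moves. The first leads to one of the extreme
vectors of \cite[Lemma 6]{FJcycle}.

\begin{lemma}\label{first}
Let $C$ be a Hamiltonian cycle of $G(x)$, and let $P$ be obtained from $C$ by
deleting any one edge. If the edges of $P$ are exact for $z$, then $x\sim z$.
\end{lemma}

\begin{proof}
The sum of $z_i-z_j-b_{ij}$ over the edges of $C$ equals the sum of
$x_i-x_j-b_{ij}$, which is nonnegative. Hence, the deleted edge is also in
$G(z)$, and $C$ is common.
\end{proof}

\begin{lemma}\label{second}
Let the edges of a Hamiltonian path $P$ be exact for $x$, and let
$h_1,\ldots,h_r$ be distinct vertices, in their order along $P$. For
$m=2,\ldots,r$, delete the edge of $P$ just before $h_m$ and insert
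$\{h_{m-1},h_m\}$. If the edges of the resulting tree are exact for $z$, then
$x\sim z$.
\end{lemma}

\begin{proof}
The deletions split $P$ into $r$ subpaths, the $m$-th of which contains $h_m$.
Their edges are exact for both vectors. So, on each subpath, $d$ is constant
and the vertices are linked. Lemma \ref{blocks} applies to consecutive
subpaths.
\end{proof}

Our third move uses a discrete taut string, a device familiar in statistics
\cite{DK}. Let $P$ be a path whose edges are exact for $x$, and let a nonempty
interval $[\lambda_i,\mu_i]$ be given for each vertex $i$ of $P$. A choice of
the $z_i\in[\lambda_i,\mu_i]$ is \emph{taut} if it minimizes
\begin{equation}\label{energy}
\sum_{\{i,j\}\text{ an edge of }P}(d_i-d_j)^2 .
\end{equation}
Such a choice exists by compactness. Consider a maximal subpath, other than $P$
itself, on which $d$ is constant. We call it a \emph{peak} if $d$ is smaller at
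each of its one or two neighbors in $P$, and a \emph{valley} if $d$ is larger
at each of them.

\begin{lemma}\label{taut}
Let $z$ be taut on $P$.
\begin{enumerate}
\item[(a)] Each peak has a vertex $j$ with $z_j=\lambda_j$, and each valley has
a vertex $k$ with $z_k=\mu_k$.
\item[(b)] Suppose that, whenever $d$ is monotone along $P$ from a valley to a
peak, $G(x,z)$ has a directed path from a vertex of the valley to a vertex of
the peak. Then all vertices of $P$ are linked.
\end{enumerate}
\end{lemma}

\begin{proof}
If (a) failed, we could decrease (\ref{energy}) by slightly lowering a whole
peak or raising a whole valley. For (b), note that, by (R1), each edge of $P$
is common in any direction in which $d$ does not increase. So, its ends are
linked if $d$ is equal at them. Otherwise, extend the edge to a maximal subpath
on which $d$ is monotone. This subpath has a peak at one end and a valley at
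the other. In $G(x,z)$ we may go along it from any vertex of the peak, through
the given edge, to any vertex of the valley, and we may return by hypothesis.
\end{proof}

\section{Construction of short chains of efficient vectors}\label{s4}

Fix any two distinct vertices $s$ and $t$. For $p,q\notin\{s,t\}$, possibly
equal, let $Q(p,q)$ be the set of vectors $z$ such that $G(z)$ contains
\[
t\to i\to s\quad\text{for all }i\neq s,t,\qquad\text{and}\qquad
s\to p\to q\to t,
\]
with $p\to q$ omitted if $p=q$. These edges form a strongly connected digraph,
so \emph{any two vectors in $Q(p,q)$ are compatible}. Given two efficient
vectors, we will choose $p$ and $q$ so that one of them reaches $Q(p,q)$ in two
moves and the other in three.

For a real number $g$, put
\[
L_i=b_{is}\quad\text{and}\quad U_i=g+b_{it},\qquad i\neq s,t.
\]
The vectors that we construct satisfy
\begin{equation}\label{box}
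z_s=0,\quad z_t=g,\quad z_p=L_p,\quad z_q=U_q,\quad
L_i\leq z_i\leq U_i\ \ (i\neq s,t).
\end{equation}
These conditions give all the edges required for $Q(p,q)$, except perhaps
$p\to q$. Since $z_p-z_q=b_{tq}+b_{ps}-g$, a vector satisfying (\ref{box}) lies
in $Q(p,q)$ if
\begin{equation}\label{gap}
g\leq b_{tq}+b_{qp}+b_{ps}.
\end{equation}
Moreover, under (\ref{box}), for $k,j\notin\{s,t\}$,
\begin{equation}\label{ends}
\begin{aligned}
z_k=U_k&\ \Longrightarrow\ k\to s\text{ and }k\to t\text{ are in }G(z),\\
z_j=L_j&\ \Longrightarrow\ s\to j\text{ and }t\to j\text{ are in }G(z).
\end{aligned}
\end{equation}

We now explain how to choose $g$. Let $C$ be a Hamiltonian cycle. Removal of
$s$ and $t$ leaves one or two paths. If $k$ and $j$ lie on the same one, in
either order, let $C[k,j]$ be its subpath with ends $k$ and $j$, and let $\xi$
be a vector for which the edges of $C[k,j]$ are exact. Call the ordered pair
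$(k,j)$ \emph{admissible} for $C$ if
\begin{equation}\label{adm}
b_{kt}-\xi_k\leq b_{it}-\xi_i\quad\text{and}\quad
b_{is}-\xi_i\leq b_{js}-\xi_j\qquad\text{for all }i\in C[k,j],
\end{equation}
and define its \emph{level} to be
\begin{equation}\label{level}
b_{tk}+\min\{b_{kj},\,\xi_k-\xi_j\}+b_{js}.
\end{equation}
Neither notion depends on the choice of $\xi$. Let $g_C$ be the largest level
of an admissible pair. Each pair $(i,i)$, $i\neq s,t$, is admissible, with
level $b_{ti}+b_{is}$. Hence, $g\geq g_C$ implies $L_i\leq U_i$ for all
$i\neq s,t$. It also supplies the edges from valleys to peaks that Lemma
\ref{taut} calls for.

\begin{lemma}\label{chord}
Let $g\geq g_C$, let the edges of $C[k,j]$ be exact for $x$, and let $z$
satisfy (\ref{box}), with $z_k=U_k$ and $z_j=L_j$. If $d$ is monotone on
$C[k,j]$ and $d_k<d_j$, then $k\to j$ is a common edge.
\end{lemma}

\begin{proof}
For $i\in C[k,j]$,
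\[
U_k-x_k=d_k\leq d_i\leq U_i-x_i\quad\text{and}\quad
L_i-x_i\leq d_i\leq d_j=L_j-x_j.
\]
So, (\ref{adm}) holds with $\xi=x$, and $g$ is at least the level of $(k,j)$.
The inequality $d_k<d_j$ says that $g<b_{tk}+(x_k-x_j)+b_{js}$. Therefore, the
minimum in (\ref{level}) is $b_{kj}$, and $g\geq b_{tk}+b_{kj}+b_{js}$. This
means that $z_k-z_j\geq b_{kj}$. By (R2), the edge $k\to j$ is common.
\end{proof}

\begin{lemma}\label{two}
Let $C$ be a Hamiltonian cycle of $G(y)$, and let $(q,p)$ be an admissible pair
of level $g=g_C$. Then $y\sim x\sim z$ for some $x$ and some $z\in Q(p,q)$
satisfying (\ref{box}).
\end{lemma}

\begin{proof}
The cycle $C$ consists of two paths between $s$ and $t$, one of which contains
$p$ and $q$. Delete an edge of the other, to get a Hamiltonian path $P$, and
let $x$ be exact on $P$. By Lemma \ref{first}, $y\sim x$.

Choose $z$ taut on $P$ subject to (\ref{box}), so that the intervals at
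$s,t,p,q$ are single points. (If $p=q$, then $g=b_{tp}+b_{ps}$ and $L_p=U_p$,
so the conditions agree.) As $g$ is the level of $(q,p)$, (\ref{gap}) holds and
$z\in Q(p,q)$. Also $g\leq b_{tq}+(x_q-x_p)+b_{ps}$, that is, $d_q\leq d_p$.

By admissibility, $d_q\leq U_i-x_i$ and $L_i-x_i\leq d_p$ for $i\in C[q,p]$.
Thus, replacing each such $d_i$ by the nearest point of $[d_q,d_p]$ preserves
(\ref{box}), and it does not increase (\ref{energy}). So, we may assume that
$d_q\leq d_i\leq d_p$ on $C[q,p]$. Then a peak that contains $q$ contains $p$,
and a valley that contains $p$ contains $q$. It follows from Lemma
\ref{taut}(a) that each peak has a vertex $j$ with $j\in\{s,t\}$ or $z_j=L_j$,
and that each valley has a vertex $k$ with $k\in\{s,t\}$ or $z_k=U_k$.

Suppose that $d$ is monotone from a valley to a peak. Take such vertices $k$
and $j$, and let $R$ be the subpath of $P$ with ends $k$ and $j$. By Lemma
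\ref{taut}(b), it suffices to find a directed path from $k$ to $j$ in $G(x,z)$.

\emph{Case 1: $R$ avoids $s$ and $t$.} Lemma \ref{chord} applies.

\emph{Case 2: $R$ meets $\{s,t\}$, and $\{k,j\}\neq\{s,t\}$.} Choose
$h\in\{s,t\}$ on $R$, taking an end of $R$ if possible. By (\ref{ends}), $G(z)$
contains $k\to h\to j$, with one step omitted if $h$ is an end. Since
$d_k\leq d_h\leq d_j$, this path is common by (R2).

\emph{Case 3: $\{k,j\}=\{s,t\}$.} By the choice of $P$, the path $R$ contains
$p$ and $q$. If $k=t$, then $t\to q\to s$ is common by (R2). If $k=s$, then
$s\to p$ and $q\to t$ are common by (R2). Since $d$ is monotone on $R$ and
$d_p\geq d_q$, the path along $R$ from $p$ to $q$ is common by (R1).
\end{proof}

In the next lemma, $p$ and $q$ may lie anywhere on the cycle.

\begin{lemma}\label{three}
Let $C$ be a Hamiltonian cycle of $G(y)$, and let $p,q\notin\{s,t\}$ satisfy
$b_{tq}+b_{qp}+b_{ps}\geq g_C$. Then $y\sim u\sim x\sim z$ for some $u,x$ and
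some $z\in Q(p,q)$.
\end{lemma}

\begin{proof}
Let $g=b_{tq}+b_{qp}+b_{ps}$ and $H=\{s,t,p,q\}$. We delete an edge of $C$, to
be specified, and get $u$ from Lemma \ref{first}. We then get $x$ from Lemma
\ref{second}, applied to $u$ and the vertices of $H$. Define $z$ on $H$ by
(\ref{box}). The pairs $\{t,q\}$, $\{p,s\}$ and, if $p\neq q$, $\{q,p\}$ are
exact for $z$. Put $d=z-x$. We claim that the deleted edge can be chosen so
that
\begin{equation}\label{hubs}
\text{all vertices of $H$ are linked,}\qquad d_q\leq d_t,\qquad d_s\leq d_p.
\end{equation}
The cases depend on the cyclic order that $C$ induces on $H$. All orders are
taken up to reversal.

If $p=q$, delete an edge so that the order of $H$ along the remaining path is
$t,p,s$. Then $\{t,p\}$ and $\{p,s\}$ are exact for both $x$ and $z$, and
(\ref{hubs}) follows.

If $p\neq q$ and $t,q$ are neighbors in the cyclic order, then so are $p,s$.
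Delete an edge so that $t,q$ are the first two members of $H$ along the path.
Then $\{t,q\}$ and $\{p,s\}$ are exact for both vectors, so $d_t=d_q$ and
$d_p=d_s$. Lemma \ref{blocks}, applied to these two sets, gives (\ref{hubs}).

Otherwise the cyclic order is $t,p,q,s$, and we delete an edge so that this is
the order along the path. Then $\{t,p\}$, $\{p,q\}$ and $\{q,s\}$ are exact for
$x$. Hence,
\[
d_p=d_q,\qquad d_t-d_p=U_p-L_p\geq0,\qquad d_q-d_s=U_q-L_q\geq0.
\]
Lemma \ref{blocks} links $\{p,q\}$ with $\{t\}$ and with $\{s\}$. This proves
the claim.

The rest of the tree that defines $x$ consists of subpaths of $C$. Each has a
vertex $h\in H$ at one end and no other vertex in $H$, and each vertex outside
$H$ is on exactly one of them. On each such path choose $z$ taut, with $z_h$ as
already defined and $z_i\in[L_i,U_i]$ elsewhere. Then (\ref{box}) and
(\ref{gap}) hold, so $z\in Q(p,q)$.

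It remains to verify the hypothesis of Lemma \ref{taut}(b) on each of these
paths. Let $d$ be monotone from a valley to a peak. By Lemma \ref{taut}(a), the
valley has a vertex $k$ with $k=h$ or $z_k=U_k$, and the peak has a vertex $j$
with $j=h$ or $z_j=L_j$. We have $d_k<d_j$, and we use (\ref{ends}),
(\ref{hubs}) and (R2).
\begin{itemize}
\item If $k$ or $j$ is in $\{s,t\}$, then $k\to j$ is common.
\item If $j=h=q$, then $d_k<d_q\leq d_t$. So, $k\to t$ is common, and $t$ is
linked to $j$.
\item If $k=h=p$, then $d_s\leq d_p<d_j$. So, $s\to j$ is common, and $k$ is
linked to $s$.
\item In all other cases, $z_k=U_k$, $z_j=L_j$, and the subpath from $k$ to $j$
avoids $s$ and $t$. So, $k\to j$ is common by Lemma \ref{chord}.
\end{itemize}
Thus, every vertex is linked to $H$, and $x\sim z$.
\end{proof}

We may now give the main result.

\begin{theorem}\label{main}
Let $A\in\PC_n$ and $v,w\in\E(A)$. There are efficient vectors
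\[
v=w^0,\ w^1,\ \ldots,\ w^6=w
\]
such that consecutive ones are compatible. In particular, $v$ and $w$ are
joined within $\E(A)$ by at most six geometric segments, and also by at most
six line segments.
\end{theorem}

\begin{proof}
By Theorem \ref{graph}, $G(A,v)$ and $G(A,w)$ have Hamiltonian cycles $C$ and
$C'$. We may suppose that $g_C\geq g_{C'}$. Let $(q,p)$ be admissible for $C$,
of level $g_C$. By (\ref{level}),
\[
b_{tq}+b_{qp}+b_{ps}\geq g_C\geq g_{C'}.
\]
Lemma \ref{two} leads from $\log v$ to $Q(p,q)$ in two moves, and Lemma
\ref{three} leads from $\log w$ to $Q(p,q)$ in three. The two vectors reached
are compatible. The last claim follows from Lemma \ref{means}.
\end{proof}

By Lemma \ref{means}, the same intermediate vectors serve for all weighted
power means. The columns of $A$ can be reached sooner.

\begin{corollary}\label{column}
Every efficient vector is joined to some column of $A$ by a chain of at most
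four moves between compatible vectors.
\end{corollary}

\begin{proof}
Two moves lead to a vector $z$ as in Lemma \ref{two}. The set $H=\{s,t,p,q\}$
induces a strongly connected subgraph of $G(z)$. Let $z'$ agree with $z$ on
$H$, and let $z_i'=z_q+b_{iq}$ for $i\notin H$. For such $i$, by (R1) and (R2),
the path $q\to i\to s$ is common if $z_i'\geq z_i$, and $t\to i\to q$ is common
otherwise. So, $z\sim z'$.

Now let $z_i''=z_q+b_{iq}$ for all $i$. Up to a constant, this is column $q$ of
$B$. For $i\neq p,q,s$, the pair $\{i,q\}$ is exact for both $z'$ and $z''$. If
$p=q$, then $z'=z''$. Otherwise, $G(z')$ contains the cycle
$q\to s\to p\to q$, two edges of which are exact for $z''$. As in Lemma
\ref{first}, this cycle is common. Hence, $z'\sim z''$.
\end{proof}

\section{Matrices for which one segment suffices}\label{s5}

Call $i\to j$ \emph{forced} if it is an edge of $G(x)$ for every efficient $x$.
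The next lemma is closely related to the bounds by path products in
\cite{FJbounds}.

\begin{lemma}\label{forced}
The edge $i\to j$ is forced if and only if every path from $i$ to $j$ in the
complete digraph has length at least $b_{ij}$.
\end{lemma}

\begin{proof}
If $x$ is efficient, then $G(x)$ has a path from $i$ to $j$, and $x_i-x_j$ is
at least its length. Conversely, any path from $i$ to $j$ extends to a spanning
tree, which gives an efficient $x$ with $x_i-x_j$ equal to the length of the
path.
\end{proof}

\begin{lemma}\label{criterion}
The following are equivalent: $\E(A)$ is closed under the geometric mean of two
vectors; $\E(A)$ is convex; the forced edges form a strongly connected digraph
on $1,\ldots,n$.
\end{lemma}

\begin{proof}
The third condition implies the others by Lemma \ref{means}. Suppose that one
of the first two holds. As $\E(A)$ is closed, it then contains all geometric
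segments, or all line segments, between its members. If $A$ is consistent,
every edge is forced, so let $A$ be inconsistent.

By Theorem \ref{known}, some Hamiltonian cycle has length $\ell<0$. There is a
vector with $x_i-x_j-b_{ij}=-\ell/n$ on each edge of this cycle, and all nearby
vectors are efficient. Hence, we may choose an efficient $x$ for which the
numbers $x_i-x_j-b_{ij}$, $i\neq j$, are distinct and nonzero.

Let $S$ be a nonempty proper set of vertices. We find a forced edge that leaves
$S$. Let $x(\theta)$ be obtained by subtracting $\theta$ from the entries of
$x$ indexed by $S$. For large $\theta$, no edge of $G(x(\theta))$ leaves $S$.
So, there is a largest $\theta^*\geq0$ such that $x^*=x(\theta^*)$ is
efficient. The digraph changes at $\theta^*$, so some pair $\{i,j\}$ is exact
for $x^*$. By the choice of $x$, there is only one such pair, and we may take
$i\in S$, $j\notin S$.

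Every $z$ close to $x^*$ with $z_i-z_j<b_{ij}$ has the same digraph as
$x(\theta)$ for $\theta$ slightly above $\theta^*$, and is therefore
inefficient. Suppose that an efficient $y$ had $y_i-y_j<b_{ij}$. This strict
inequality would hold at all points other than $x^*$ of either kind of segment
from $x^*$ to $y$, so both segments would contain inefficient vectors. Thus,
$i\to j$ is forced.
\end{proof}

We write $\cir(c_1,\ldots,c_n)$ for the circulant matrix with the given first
row. The matrix in (iii)(b) below, with $c=2$, is \cite[Example 12]{FJcycle}.

\begin{theorem}\label{convex}
For $A\in\PC_n$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\E(A)$ is closed under geometric mean.
\item[(ii)] $\E(A)$ is convex.
\item[(iii)] For some $c>0$, $A$ is monomially similar to one of
\[
\text{(a) }Z_n(c),\qquad
\text{(b) }\cir\left(1,c,1,\tfrac1c\right),\qquad
\text{(c) }\cir\left(1,c^2,\tfrac1c,c,\tfrac1{c^2}\right).
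\]
\end{enumerate}
In particular, for $n\geq6$, these conditions hold only for the simple
perturbed consistent matrices.
\end{theorem}

\begin{proof}
By Lemma \ref{criterion}, we must show that (iii) holds if and only if the
forced edges form a strongly connected digraph. We use Lemmas \ref{sim} and
\ref{forced} throughout.

We first put the circulants in a sparser form. Consider the skew-symmetric
matrices whose only nonzero entries, apart from the opposite ones, are
\begin{align}
b_{41}=b_{23}&=\beta<0 &&(n=4),\label{form4}\\
b_{21}=b_{43}=b_{41}&=\alpha>0 &&(n=5).\label{form5}
\end{align}
The diagonal similarity with $\delta=\frac\beta2(0,1,0,1)$ takes (\ref{form4})
to (b), with $c=e^{\beta/2}$. The one with $\delta=\frac\alpha5(-2,1,-1,2,0)$
takes (\ref{form5}) to (c), with $c=e^{-\alpha/5}$. In each of (a), (b), (c),
reversing the order of the indices replaces $c$ by $1/c$, and $c=1$ gives a
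consistent matrix.

Suppose that (iii) holds. We may take $c<1$. In (a), the only edge of negative
length is $1\to n$. So, $1\to n$, $n\to i$ and $i\to1$, for $1<i<n$, are
forced. In (\ref{form4}), a path from $1$ to $2$ uses no edge of negative
length. In (\ref{form5}), it uses at most one of the edges $1\to2$, $3\to4$,
$1\to4$ of length $-\alpha$. In both cases $1\to2$ is forced, and then so is
the cycle $1\to2\to\cdots\to n\to1$, by the symmetry of a circulant.

Conversely, suppose that the forced edges form a strongly connected digraph. We
may assume that $A$ is inconsistent and $n\geq4$. We use the following fact.
\begin{quote}
$(*)$ Let $i\neq j$ lie in a set $K$ of vertices. If all paths from $i$ to $j$
within $K$ have the same length, then the principal submatrix of $A$ indexed by
$K$ is consistent.
\end{quote}
Indeed, after a diagonal similarity, $b_{ik}=0$ for all $k\in K$. The paths
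$(i,k,j)$ then give $b_{kj}=0$, and the paths $(i,k,l,j)$ give $b_{kl}=0$.

By $(*)$, $i\to j$ and $j\to i$ are never both forced. Hence, the connected
graph underlying the forced edges is not a star and, as $n\geq4$, it has two
disjoint edges. Say that $1\to2$ and $3\to4$ are forced. A cycle through
$1\to2$ has length at most $0$, and a cycle through $4\to3$ has length at least
$0$. So, every cycle through both has length $0$. Any path from $2$ to $4$ that
avoids $1$ and $3$ is completed to such a cycle by $(4,3,1,2)$. By $(*)$,
deletion of rows and columns $1,3$ from $A$ leaves a consistent matrix. In the
same way, so does deletion of rows and columns $2,4$.

By a diagonal similarity, make column $5$ of $B$ zero if $n\geq5$, and make
$b_{13}=b_{12}=b_{24}=0$ if $n=4$. Since the cycle $(1,2,4,3,1)$ has length
$0$, the only entries that may be nonzero, apart from the opposite ones, are
\[
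b_{21}=b_{43}=\alpha,\qquad b_{41}=\beta,\qquad b_{23}=\gamma,
\]
with $\alpha=0$ if $n=4$. As $1\to2$ is forced, the paths $(1,4,2)$ and
$(1,3,2)$ give $\beta,\gamma\leq\alpha$. If $n\geq5$, the paths $(1,5,2)$ and
$(1,4,5,3,2)$ also give $\alpha\geq0$ and $\beta+\gamma\leq\alpha$.

\emph{Case 1: $\alpha=0$.} If $\beta\gamma=0$, we have (a). So, let
$\beta,\gamma<0$. If $n\geq5$, no forced edge leaves $5$, because the paths
$(5,4,1)$, $(5,2,3,4)$ and $(5,4,1,i)$, $i\neq1,4,5$, have negative length.
Thus, $n=4$. The paths $(4,1,2)$ and $(4,1,3)$ show that the forced edge
leaving $4$ must be $4\to1$. Then $(4,2,3,1)$ gives $\gamma\geq\beta$. The
relabeling $1\leftrightarrow3$, $2\leftrightarrow4$ interchanges $\beta$ and
$\gamma$, so also $\beta\geq\gamma$. We have (\ref{form4}).

\emph{Case 2: $\alpha>0$.} Then $n\geq5$. Let $5\to i$ be forced, so that all
paths from $5$ to $i$ have nonnegative length. The paths $(5,1,2)$ and
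$(5,1,2,j)$, $j\neq1,2,3,5$, have length $-\alpha$. Hence, $i\in\{1,3\}$ and,
by the same relabeling, we may take $i=1$. If $n\geq6$, the path $(5,3,4,6,1)$
has length $-\alpha$. So, $n=5$. The paths $(5,3,4,1)$ and $(5,2,3,1)$ give
$\beta\geq\alpha$ and $\gamma\geq0$. As $\beta+\gamma\leq\alpha$, we get
$\beta=\alpha$ and $\gamma=0$, which is (\ref{form5}).
\end{proof}

\section{Examples}\label{s6}

Finally, we show that the number six in Theorem \ref{main} cannot be replaced
by two. Call $x$ a \emph{corner}, with order $i_1,\ldots,i_n$, if the pairs
$\{i_k,i_{k+1}\}$ are exact for $x$ and
$x_{i_k}-x_{i_l}>b_{i_ki_l}$ whenever $l\geq k+2$. A corner is efficient, by
Theorem \ref{graph}.

\begin{lemma}\label{corner}
Let $x$ be such a corner. If the geometric segment or the line segment from
$e^x$ to $e^z$ lies in $\E(A)$, then $G(z)$ contains all the edges
$i_{k+1}\to i_k$.
\end{lemma}

\begin{proof}
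For vectors near $x$, the only possible edge leaving $\{i_{k+1},\ldots,i_n\}$
is $i_{k+1}\to i_k$. If this edge is missing at $z$, then it is missing at all
points of the segment except $x$, and those near $x$ are inefficient.
\end{proof}

\begin{example}\label{ex1}\rm
Let $A=[e^{b_{ij}}]\in\PC_6$, with
\[
B=\left[\begin{array}{rrrrrr}
0&0&-1&-1&-5&-2\\
0&0&0&-6&-9&-8\\
1&0&0&0&-3&-1\\
1&6&0&0&0&-1\\
5&9&3&0&0&0\\
2&8&1&1&0&0
\end{array}\right].
\]
The vector $x=0$ is a corner with order $1,2,3,4,5,6$, and
$y=(6,0,8,6,11,8)^T$ is a corner with order $3,5,1,6,2,4$. Suppose that
segments from $e^x$ and from $e^y$ to some $e^z$ both lie in $\E(A)$. By Lemma
\ref{corner}, the first gives
\begin{equation}\label{mono}
z_1\leq z_2\leq\cdots\leq z_6,
\end{equation}
and the second gives $z_4-z_2\geq6$ and $z_1-z_5\geq-5$. Then
$6\leq z_4-z_2\leq z_5-z_1\leq5$, a contradiction. So, at least three segments
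are needed.

For $n>6$, extend the data as follows. For $m\geq7$, let $x_m=0$, $y_m=7$ and
$b_{m-1,m}=0$. Let $b_{47}=-1$, and let all other new entries above the
diagonal be $-8$. Then $x$ and $y$ are still corners, with $7,\ldots,n$
appended to both orders, and the same argument applies. In particular, for each
$n\geq6$, the set $\E(A)$ need not be star-shaped, with respect to either kind
of segment.
\end{example}

Since all weighted geometric means of the columns are efficient
\cite{FJweighted}, one might hope for a bound of three, by going directly from
each of the two given vectors to such a mean. This is not always possible.

\begin{example}\rm
For the $6$-by-$6$ matrix of Example \ref{ex1}, the logarithm of a weighted
geometric mean of the columns is $z=B\theta$, with $\theta\geq0$ and
$\sum_i\theta_i=1$. Then
\[
z_1-z_2+z_5-z_6=3\theta_1+\theta_2+\theta_3+4\theta_4+4\theta_5+6\theta_6>0,
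\]
contrary to (\ref{mono}). Thus, the vector of ones is efficient, but every
segment from it to a weighted geometric mean of the columns leaves $\E(A)$.
\end{example}

\section{Conclusions}\label{s7}

Averaging two efficient vectors is guaranteed to preserve efficiency only for
the simple perturbed consistent matrices and two small families of circulants,
up to monomial similarity. The list is the same for arithmetic and geometric
means. However, for every reciprocal matrix, five intermediate vectors are
enough to pass between any two efficient vectors by averaging, no matter how
many alternatives there are or how inconsistent the comparisons may be.

We have not determined the least number of segments that suffices for all
reciprocal matrices. By Example \ref{ex1} and Theorem \ref{main}, it is at
least three and at most six. Our construction uses comparisons between
arbitrary pairs of alternatives, so it also leaves open whether a bound
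independent of $n$ holds when some comparisons are missing.

\end{document}
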